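\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\N}{\mathbb N}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{\bf Variable length Markov chains\\ and $C^1$ dynamical sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
C\'enac, Chauvin, Paccaut and Pouyanne proved that a stationary Variable Length Markov Chain (VLMC) with countably many contexts, read backwards, is produced by a piecewise affine map that preserves Lebesgue measure. We determine when this map can be replaced by a $C^1$ expanding circle map preserving Lebesgue measure, each letter being coded by one arc made of full branches. Two conditions are necessary and sufficient. The conditional probabilities of the letters must be bounded away from zero. For each periodic infinite context, the probability of repeating its period $n$ times must have one and the same exponential rate, uniformly over all pasts. No continuity, mixing or uniqueness is assumed. The criterion, taken over all periods, holds for every stationary chain on a finite alphabet whose transition probabilities have countably many discontinuities, and it fails without countability. No modulus of continuity can be prescribed for the derivative of the map. The criterion is made explicit for the ``comb'' and the ``bamboo blossom''.
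\end{abstract}

\tableofcontents

\section{Introduction}

A random text on a finite alphabet $\cA$ can be specified in two ways. One may give the law of each letter conditionally on the preceding ones; this is a \emph{chain}. One may also iterate a map $T$ from a random point of the unit interval and record the subintervals visited by the orbit; this is a \emph{dynamical source} (see Cl\'ement, Flajolet and Vall\'ee \cite{CFV}). We ask how regular $T$ can be when the chain is given.

\medskip

In a Variable Length Markov Chain (Rissanen \cite{Ri}, B\"uhlmann and Wyner \cite{BW}), the law of the next letter is determined by a portion of the past called its context. Contexts may be infinite, and the transition probabilities may be discontinuous at the infinite ones. Stationary measures of such chains are studied in \cite{CCNPP,FGP}. The main theorem of C\'enac, Chauvin, Paccaut and Pouyanne \cite{CCPP} attaches to any stationary VLMC a map $T$ and one interval per letter, so that Lebesgue measure is $T$-invariant and the itinerary of a uniform point has the law of the chain read backwards. This map is affine on each of countably many intervals, and its derivative generally jumps at their endpoints.

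Collet and Galves \cite{CG} carried out the construction for ergodic chains with continuous positive transition probabilities. Their map is piecewise $C^1$ when the transition probabilities satisfy an infinite family of matching identities. Identities of this kind appear earlier in Quas \cite{Qu}, who meets them for one particular chain by passing to a two-to-one extension, and so obtains a non-ergodic $C^1$ expanding circle map preserving Lebesgue measure. The maps of \cite{CCPP,CG} have one branch per letter. With one branch per letter, the only VLMC that comes from such a circle map is the uniform memoryless one (Section~\ref{ss:branches}).

\medskip

We keep one interval per letter, but we let it wrap several times around the circle. Call \emph{smooth source} a $C^1$ expanding circle map preserving Lebesgue measure, with a coding of this type. Our main result, Theorem~\ref{th:main}, concerns stationary chains whose transition probabilities have at most countably many discontinuities. This class contains all the VLMC of \cite{CCPP} and all chains with continuous transition probabilities. \emph{Such a chain, read backwards, is produced by a smooth source if and only if}
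\begin{itemize}
\item \emph{the conditional probabilities of the letters are bounded away from zero, and}
\item \emph{for every word $u$, the conditional probability of writing $u$ repeatedly has an exponential rate that does not depend on the past and is reached uniformly.}
\end{itemize}
The law of the chain is reproduced exactly. For a VLMC, the second condition involves only the periodic infinite contexts (Corollary~\ref{cor:vlmc}), and the transition probabilities may oscillate arbitrarily near all the others. For continuous positive transition probabilities, both conditions are automatic, so that no matching identity is needed. To our knowledge, this case is already new.

\medskip

The proof adds a hidden letter to each letter of the chain, in such a way that the enlarged chain has continuous transition probabilities. Suppose that the past is approaching a discontinuity, where the chain will need information from far back. By chance, the hidden letters sometimes spell a guess of this information. Trajectories that carry a correct guess are given a slightly larger probability of continuing towards the discontinuity. After many steps, a trajectory that has not turned away almost certainly carries a correct guess, and the chain can read the guess instead of the remote past. The remaining small error is then compensated exactly.

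Kalikow \cite{Ka} and Kalikow, Katznelson and Weiss \cite{KKW} built extensions with continuous transition probabilities by storing information redundantly in the past; there, the original system is recovered through a measurable code, whereas we need to recover it letter by letter. That erasing hidden letters can create a discontinuity is shown by an example of Johansson, \"Oberg and Pollicott \cite{JOP}. Our problem is the inverse one, since the visible chain is prescribed. We borrow several tools: non-overlapping markers, as in Keane and Smorodinsky \cite{KS}; a change of measure in the manner of Doob's $h$-transform; an argument of Blondel and Nesterov \cite{BN} on nonnegative matrices; and the passage from a chain to a circle map in \cite[Lemma 2]{Qu}.

\medskip

Section~\ref{s:def} contains the definitions and the necessary conditions. The source is built in Section~\ref{s:main}, which ends with the main theorem. Section~\ref{s:ex} treats the two examples of \cite{CCPP}. The last section shows in which respects the theorem is optimal and lists some questions.

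\section{Chains and smooth sources}\label{s:def}

\subsection{Words, chains and context trees}

Let $\cA=\{0,\dots,k-1\}$ with $k\ge2$, and let $\cR=\cA^{\N}$ carry the product topology and the shift $\sigma$. On any alphabet, $[w]$ is the set of sequences that begin with the finite word $w$.

Pasts are written with the most recent letter first, so that emitting $a$ turns the past $x\in\cR$ into $ax$. A stationary chain $(X_n)_{n\in\mathbb Z}$ is described by the law $\pi$ of $X_0X_{-1}X_{-2}\cdots$. A \emph{transition function} of the chain is a measurable family of probabilities $q(\cdot|x)$ on $\cA$ such that $\pi[aw]=\int_{[w]}q(a|x)\,d\pi(x)$ for all $a$ and $w$. For $v=v_0\cdots v_{n-1}$ we set
\[
q(v|x)=\prod_{i<n}q(v_i\,|\,v_{i+1}\cdots v_{n-1}x),\qquad\text{so that}\qquad
\pi[vw]=\int_{[w]}q(v|x)\,d\pi(x).
\]

\begin{Def}{\bf (VLMC)}
A \emph{context tree} is a subtree of the $\cA$-ary tree in which each node has $0$ or $k$ children, and which has at most countably many infinite branches. Its leaves and infinite branches are the \emph{contexts}. Given a probability $q_c$ on $\cA$ for each context $c$, a \emph{stationary VLMC} is a stationary chain with transition function $q(\cdot|x)=q_c$, where $c$ is the context that is a prefix of $x$.
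\end{Def}

This is the definition of \cite{CCPP}, where our $\pi[w]$ is written $\pi(\overline w)$. The function $q$ is locally constant outside the countable set of infinite contexts.

\subsection{Smooth sources}

\begin{Def}{\bf (Smooth source)}
A \emph{smooth source} of degree $d$ consists of
\begin{itemize}
\item a map $T=H \bmod 1$ of $[0,1)$ preserving Lebesgue measure, where $H:[0,1]\to[0,d]$ is an increasing $C^1$ diffeomorphism with $H'(0)=H'(1)$ and $d$ is an integer;
\item a partition of $[0,1)$ into nonempty half-open intervals $I_0,\dots,I_{k-1}$ whose endpoints are sent to integers by $H$.
\end{itemize}
Let $\rho$ be equal to $a$ on $I_a$, and let $\xi$ be uniform on $[0,1)$. The source \emph{produces} the chain $(X_n)$ when $(\rho(T^n\xi))_{n\in\N}$ has law $\pi$.
\end{Def}

In the terms of \cite{CCPP}, this says that $(X_n)_{n\in\N}$ and $(\rho(T^n\xi))_{n\in\N}$ are symmetrically distributed. The inverse branches $h_z(s)=H^{-1}(z+s)$, $0\le z<d$, satisfy $\sum_zh_z'=1$ because Lebesgue measure is invariant. Hence $\theta=\max_{z,s}h_z'(s)<1$, and $T$ is a $C^1$ expanding map of the circle.

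\subsection{Two necessary conditions}

Consider the following conditions on a stationary chain.
\begin{itemize}
\item[(C1)] There is $\varepsilon>0$ such that $\pi[aw]\ge\varepsilon\,\pi[w]$ for every letter $a$ and every word $w$.
\item[(C2)] For every nonempty word $u$, the sequence $\frac1n\log\frac{\pi[u^nw]}{\pi[w]}$ converges, uniformly in the word $w$, to a limit that does not depend on $w$.
\end{itemize}
Under (C1), $\pi$ has full support and no atom, and $q\ge\varepsilon$ almost everywhere.

\begin{Prop}\label{p:nec}
A chain produced by a smooth source satisfies {\rm(C1)} and {\rm(C2)}. Moreover, if $\varpi$ is a common modulus of continuity of the functions $\log h_z'$, then for all words $v,w$,
\begin{equation}\label{e:dist}
\left|\log\frac{\pi[vw]}{\pi[v]\,\pi[w]}\right|\le\sum_{i<|v|}\varpi(\theta^i)=o(|v|).
\end{equation}
\end{Prop}

\begin{proof}
Let $n=|v|$. Let $D_v$ be the sum of the derivatives $(h_{z_0}\circ\dots\circ h_{z_{n-1}})'$ over the sequences such that $h_{z_i}([0,1))\subset I_{v_i}$ for all $i$. By change of variables, $\pi[vw]$ is the integral of $D_v$ over the set of points whose itinerary begins with $w$, a set of measure $\pi[w]$. Each $D_a$ is continuous and positive, which gives (C1). By the chain rule, the oscillation of $\log D_v$ is at most $\sum_{i<n}\varpi(\theta^i)$, which gives \eqref{e:dist}. Finally, $n\mapsto\log\sup_w\pi[u^nw]/\pi[w]$ is subadditive, so its quotient by $n$ converges. Together with \eqref{e:dist}, this gives (C2).
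\end{proof}

\begin{Lem}\label{l:auto}
Assume {\rm(C1)}. The validity of {\rm(C2)} for a word $u$ is unchanged by a cyclic permutation of $u$. It holds whenever $q$ is continuous at every point of the orbit of $u^\infty$.
\end{Lem}

\begin{proof}
The first assertion follows from $(u_2u_1)^{n+1}w=u_2(u_1u_2)^nu_1w$ and (C1). For the second one, the factors of $q(u^n|x)$ lie in $[\varepsilon,1]$ for almost every $x$. Given $\delta>0$, all but a bounded number of them are within $\delta$ of the corresponding factors of $q(u^n|u^\infty)$.
\end{proof}

\section{Smooth source associated with a stationary chain}\label{s:main}

In Sections \ref{ss:lifts} to \ref{ss:glue}, we fix a stationary chain that satisfies (C1) and (C2), with a transition function $q$ having at most countably many discontinuities.

Remove from $\cR$ all points $v\sigma^nx$, where $v$ is a word and $x$ is periodic or is a discontinuity of $q$. The remaining set $\Omega$ has a countable complement, so it is dense and $\pi(\Omega)=1$. It is stable under $\sigma$ and under $x\mapsto ax$. On $\Omega$, the function $q$ is continuous and $q\ge\varepsilon$. Continuity on $\Omega$ always refers to the relative topology.

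\subsection{Hidden letters}\label{ss:lifts}

Fix an integer $b\ge4/\varepsilon$ and set
\[
\cB=\{0,\dots,b-1\},\qquad \cY=\cB^\N,\qquad \cZ=\cA\times\cB,\qquad J=\Big(\frac{\varepsilon}{2b},\frac2b\Big).
\]
The elements of $\cB$ are the \emph{hidden letters}. For vectors indexed by $\cZ$, $|\cdot|$ is the maximum norm, and $\|\cdot\|$ is its supremum over $\Omega\times\cY$. The \emph{$m$-marginal} of a measure on hidden sequences is its image under $y\mapsto y_0\cdots y_{m-1}$.

\begin{Def}{\bf (Rule)}
A \emph{kernel of order $m\ge1$} is a family of probabilities $K(\cdot|y)$ on $\cZ$, $y\in\cY$, with entries in $J$, that depends only on $y_0\cdots y_{m-1}$. A \emph{rule of order $m$} is a family $G(\cdot|x,y)$ of such kernels, continuous in $x\in\Omega$, whose entries stay in a compact subset of $J$.
\end{Def}

We abbreviate the vector $G(\cdot|x,y)$ to $G(x,y)$. For a finite measure $\mu$ on $\cY$, define $G_x^a\mu$ by
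\[
(G_x^a\mu)(\beta E)=\int_EG(a,\beta|x,y)\,d\mu(y)\qquad(\beta\in\cB,\ E\subset\cY).
\]
The same formula sends measures on $\cB^n$ to measures on $\cB^{n+1}$, provided $G(x,y)$ depends only on the first $n$ letters of $y$. To \emph{run $G$ from $\sigma^nx$ to $x$} is to apply successively $G^{x_{n-1}}_{\sigma^nx},\dots,G^{x_0}_{\sigma x}$ to an initial probability. Any sequence of $n$ kernels can be run in the same way. The \emph{mass} of the run is the total mass of the result.

\begin{Lem}\label{l:filter}
(i) In a run of kernels of order $m$, changing the initial probability multiplies the weight of any given string of new hidden letters by at most $(4/\varepsilon)^m$.

(ii) Let $G$ be a rule. As $n\to\infty$, the normalized result of running $G$ from $\sigma^nx$ to $x$ converges to a probability $\varphi_x$ on $\cY$. On each cylinder, the convergence is uniform in $x\in\Omega$ and in the initial probability. The measure $\varphi_{ax}$ is proportional to $G^a_x\varphi_x$. For each word $\eta$, the function $x\mapsto\varphi_x[\eta]$ is continuous and at least $(\varepsilon/2b)^{|\eta|}$.
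\end{Lem}

\begin{proof}
(i) The weight is a product of elements of $J$, and only the first $m$ of them depend on the initial hidden past.

(ii) Let $r$ be at least the order of $G$. On $r$-marginals the operators $G^a_x$ act as matrices, and any product of $r$ of them has all its entries in $[(\varepsilon/2b)^r,1]$. By Birkhoff's theorem \cite{Bi}, such products have images of uniformly bounded diameter in Hilbert's projective metric and contract it by a uniform factor less than $1$. This gives the uniform convergence, hence the continuity and the proportionality. Since $G^a_x\varphi_x$ has mass at most $1$, we have $\varphi_{ax}[\beta\eta]\ge\frac{\varepsilon}{2b}\varphi_x[\eta]$.
\end{proof}

\begin{Def}{\bf (Lift)}
A rule $G$ is a \emph{lift} of the chain when $G_x^a\varphi_x=q(a|x)\varphi_{ax}$ for all $x\in\Omega$ and $a\in\cA$.
\end{Def}

One should think of $\varphi_x$ as the law of the hidden past given the visible past $x$. For a lift, the run from $x$ to $vx$ started from $\varphi_x$ has mass $q(v|x)$. The simplest lift is
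\begin{equation}\label{e:G0}
G_0(a,\beta|x,y)=q(a|x)/b .
\end{equation}

\subsection{Turning a perturbed lift into a lift}

A \emph{clock} is a locally constant function $t:\Omega\to\N$ such that $t(ax)\in\{0,t(x)+1\}$ for all $a$ and $x$.

Let $G$ be a lift of order $m$ and let $t$ be a clock. Let $\widetilde G$ be a rule, of any order, such that $\widetilde G(x,y)$ depends only on the first $m+t(x)$ letters of $y$. By induction on $t(x)$, we define a measure $\mu_x$ on $\cB^{m+t(x)}$ and vectors $G'(x,y)$. If $t(x)=0$, then $\mu_x$ is the $m$-marginal of $\varphi_x$. Further,
\begin{align}
G'(x,y)&=\widetilde G(x,y)+\mathbf E_{\mu_x}\big[G(x,\cdot)-\widetilde G(x,\cdot)\,\big|\,y_0\cdots y_{m-1}\big],\label{e:corr}\\
\mu_{ax}&=G'^{\,a}_x\mu_x\big/q(a|x)\qquad\text{if }t(ax)=t(x)+1.\label{e:rec}
\end{align}

\begin{Lem}\label{l:corr}
As long as the entries of $G'$ stay in $J$, each $\mu_x$ is a probability with the same $m$-marginal as $\varphi_x$. If they stay in a compact subset of $J$, then $G'$ is a lift.
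\end{Lem}

\begin{proof}
The entries of $G'(x,y)$ add up to $1$. Suppose that $\mu_x$ and $\varphi_x$ have the same $m$-marginal. By \eqref{e:corr}, for every $a$, $\beta$ and $\eta\in\cB^m$,
\begin{equation}\label{e:match}
(G'^{\,a}_x\mu_x)[\beta\eta]=\varphi_x[\eta]\,G(a,\beta|x,\eta)=q(a|x)\,\varphi_{ax}[\beta\eta].
\end{equation}
This proves the first assertion by induction. The same induction shows that $G'$ is continuous in $x$. Its order is at most the larger of $m$ and the order of $\widetilde G$, so it is a rule under the second assumption.

Let $\mu$ be a probability on $\cY$ with marginal $\mu_x$. Then $G'^{\,a}_x\mu$ has mass $q(a|x)$ and its normalization has marginal $\mu_{ax}$. This follows from \eqref{e:rec} if $t(ax)>0$, and from \eqref{e:match} if $t(ax)=0$. Run $G'$ from $\sigma^nx$ to $x$, starting from an extension of $\mu_{\sigma^nx}$, and let $n\to\infty$. The probability $\varphi'_x$ attached to $G'$ by Lemma~\ref{l:filter} therefore has marginal $\mu_x$. Hence $G'^{\,a}_x\varphi'_x$ has mass $q(a|x)$.
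\end{proof}

To bound the correction in \eqref{e:corr}, we shall use that for any function $h$,
\begin{equation}\label{e:cond}
\big|\mathbf E_{\mu_x}[h\,|\,y_0\cdots y_{m-1}]\big|\le(2b/\varepsilon)^m\int|h|\,d\mu_x .
\end{equation}

\subsection{Removing one discontinuity}

The next proposition is the heart of the construction.

\begin{Prop}\label{p:key}
Let $G$ be a lift, $\omega\in\cR$, $\delta>0$ and $R_0\ge1$. There are a lift $G'$, a closed and open set $U\ni\omega$ and a locally constant function $\Gamma$ on $U\times\cY$ such that, for all $x\in\Omega$ and $y\in\cY$:

(i) if $x\notin U$, then $|G'(x,y)-G(x,y)|\le\delta$;

(ii) if $x\in U$, then $|G'(x,y)-\Gamma(x,y)|\le\delta$, and $\Gamma(x,y)$ lies in the closed convex hull of the vectors $G(x',y)$, $x'\in\Omega\cap[x_0\cdots x_{R_0-1}]$.
\end{Prop}

\begin{proof}
Let $m$ be the order of $G$. Fix $\gamma\in(0,1/10)$ such that $9\gamma$ is less than $\delta$ and less than the distance from the set of entries of $G$ to the endpoints of $J$. The construction depends on two integers: $W$ is large, and $\ell$ is large compared with $W$. We set $N=\ell^2$.

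A quantity is $o(1)$ if it tends to $0$ when first $\ell\to\infty$ and then $W\to\infty$, uniformly in all other variables, and $o(W)$ means $W\cdot o(1)$. The symbol $\asymp$ denotes equality up to a factor bounded above and below independently of $W$, $\ell$ and these variables.

\step{Step 1. The clock.}

\emph{Case 1: $\omega$ is eventually periodic.} Let $F=\{\sigma^i\omega:i\ge0\}$, and let $C\subset F$ be its periodic part. Choose $R\ge R_0$ such that the points of $F$ have distinct prefixes of length $R$. For $x\in\Omega$, let $n(x)<\infty$ be the length of the longest prefix that $x$ shares with a point of $F$, and let $t(x)=\max(n(x)-R,0)$. This is a clock because $\sigma F\subset F$. Let $U$ be the set of points $x$ that share $R+7N$ initial letters with a point of $F$, denoted by $f(x)$. The \emph{trunk} is the set of $x\in\Omega$ that share more than $R$ initial letters with a point of $C$.

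\emph{Case 2: $\omega$ is not eventually periodic.} Let $F=\{\omega\}$. Choose $R\ge7N+R_0$ such that the cylinders $V_i=[\omega_i\cdots\omega_{R-1}]$, $0\le i\le7N$, are disjoint. Let $t=7N-i$ on $V_i$ and $t=0$ elsewhere. This is a clock. Let $U=V_0$ and $f(x)=\omega$ on $U$. The \emph{trunk} is the set of $x\in\Omega$ with $t(x)\ge1$.

In both cases we have the following properties.
\begin{itemize}
\item[(T1)] For each $x$, there is at most one letter $a$ such that $ax$ is in the trunk. If there is one, then $t(ax)=t(x)+1$, and either $x$ is in the trunk or $t(x)=0$.
\item[(T2)] $U\cap\Omega=\{t\ge7N\}$. A point $x$ of this set shares $7N+R_0$ initial letters with $f(x)$, and $\sigma^hx$ is in the trunk for some $h<|F|$.
\end{itemize}
In Case 1, the uniqueness in (T1) comes from the injectivity of $\sigma$ on $C$.

\step{Step 2. Default kernels.}

For $f\in F$, let $\Omega_f=\Omega\cap[f_0\cdots f_{R_0-1}]$. Let $\cK_f$ be the compact convex set of kernels $K$ of order $m$ such that, for each $\eta\in\cB^m$, the vector $K(\cdot|\eta)$ is in the closed convex hull of $\{G(x,\eta):x\in\Omega_f\}$. We select $K^0_f\in\cK_f$. The choice is arbitrary, except for $f\in C$ in Case 1, which we now consider.

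For $x\in\Omega$, $q(v|x)$ is the limit of $\pi[vw]/\pi[w]$ along the prefixes $w$ of $x$. Hence (C1) and (C2) provide $\lambda>0$ such that
\begin{equation}\label{e:rate}
\frac1{|v|}\log q(v|x)\longrightarrow\log\lambda\qquad\text{as }|v|\to\infty,
\end{equation}
uniformly over $x\in\Omega$ and over prefixes $v$ of points of $C$. This is our only use of (C2).

To a family $(K_f)\in\prod_{f\in C}\cK_f$, associate the matrix $Q$ indexed by $C\times\cB^m$ whose entry from $(\sigma f,\eta)$ to $(f,\beta\eta_0\cdots\eta_{m-2})$ is $K_{\sigma f}(f_0,\beta|\eta)$, all other entries being zero. These matrices are irreducible. They form a compact convex set in which the rows can be chosen independently. Let $\lambda_-$ and $\lambda_+$ be the least and the greatest of their spectral radii.

We argue as in \cite{BN}. Let $Q_+$ have spectral radius $\lambda_+$, with positive right eigenvector $\mathbf h$. Then $Q\mathbf h\le\lambda_+\mathbf h$ for every $Q$ in the set. Otherwise, substituting one row of $Q$ in $Q_+$ would increase the spectral radius, by the Perron--Frobenius theorem. So the row sums of any product of $n$ matrices of the set are at most a constant times $\lambda_+^n$. Likewise, they are at least a positive constant times $\lambda_-^n$. Running $G$ along the cycle from a point of $\Omega_f$ amounts to applying such a product, so \eqref{e:rate} gives $\lambda_-\le\lambda\le\lambda_+$.

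By continuity of the spectral radius, some family $(K^0_f)_{f\in C}$ has spectral radius exactly $\lambda$. We select it. \emph{Any run of $n$ of these kernels along the cycle has mass $\asymp\lambda^n$.}

\step{Step 3. Scripts, markers and the function $\Gamma$.}

For $f\in F$, choose a finite ordered subset $\cK_f'$ of $\cK_f$ that is $\frac12W^{-2}$-dense. For $x\in\Omega_f$, take the shortest prefix $w$ of $x$ such that some element of $\cK'_f$ is within $W^{-2}$ of $G(x',\cdot)$ for all $x'\in\Omega_f\cap[w]$. Call $A_f(x)$ the first such element. The map $A_f$ is locally constant.

A \emph{script} $S$ is a choice of $S(f,i)\in\cK'_f$ for all $f\in F$ and $|i|\le W$. The number of scripts does not depend on $\ell$. Each $x\in\Omega$ has its \emph{correct script}
\[
S_x(f,i)=A_f(f_0\cdots f_{N+i-1}\,x),
\]
which is locally constant in $x$. It predicts the kernel that will be needed $N+i$ steps later if the past then looks like $f$.

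Label the scripts by distinct words $v\in\cB^s$, with $s$ independent of $\ell$. The \emph{marker} of the script labelled $v$ is the word $0^{\ell-s-2}1v1$, of length $\ell$. We say that it occurs \emph{at $j$} in $y$ when it equals $y_j\cdots y_{j+\ell-1}$. For $\ell>2s+2$, two occurrences of markers never overlap. For $\ell>2W$, it follows that at most one marker occurs at a position of $[N-W,N+W]$. For $x\in U$, set
\[
\Gamma(x,y)=\begin{cases}
S(f(x),i)(\cdot|y)&\text{if the marker of $S$ occurs at $N+i$ in $y$, with }|i|\le W,\\
K^0_{f(x)}(\cdot|y)&\text{if there is no such marker.}
\end{cases}
\]
This function is locally constant and has the convex hull property required in (ii). Define two rules $\widehat G$ and $G^0$, both equal to $G$ outside $U$, by $\widehat G=\Gamma$ and $G^0=K^0_{f(x)}$ on $U$. It remains to find a lift $G'$ with $\|G'-\widehat G\|\le9\gamma$.

Let $E_j(x)$ be the set of $y$ in which the marker of $S_{\sigma^jx}$ occurs at $j$. Then $\beta y\in E_{j+1}(ax)$ if and only if $y\in E_j(x)$. By (T2) and the definition of the correct script,
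\begin{equation}\label{e:informed}
|\widehat G(x,y)-G(x,y)|\le W^{-2}\qquad\text{if }y\in E_j(x)\text{ and }|j-N|\le W.
\end{equation}

\step{Step 4. A law of the hidden past that favours correct markers.}

Let $x$ be in the trunk, or let $t(x)=0$. Run $\widehat G$ from $\sigma^{t(x)}x$ to $x$, starting from the $m$-marginal of $\varphi_{\sigma^{t(x)}x}$, and normalize. This gives a positive probability $P_x$ on $\cB^{m+t(x)}$.

For any $x\in\Omega$, run $G^0$ from $\sigma^\ell x$ to $x$, starting from the uniform law, and normalize. Let $1/\alpha(x)$ be the resulting probability of $E_0(x)$. Then $\alpha(x)\le(2b/\varepsilon)^\ell$. Put
\[
\psi(j)=e^{\gamma(N/2-|j-N|)},\qquad
\Phi_x=1+\sum_{j=0}^{\min(2N,\,t(x)-\ell)}\psi(j)\,\alpha(\sigma^jx)\,\mathbf 1_{E_j(x)},
\]
and let $P^*_x$ be the probability proportional to $\Phi_xP_x$.

Consecutive values of $\psi$ have ratio $e^{\pm\gamma}$. Since $N=\ell^2$, the terms $j=0$ and $j=2N$ of the sum are $o(1)$. Therefore, if $ax$ is in the trunk,
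\begin{equation}\label{e:slow}
\left|\log\frac{\Phi_{ax}(\beta y)}{\Phi_x(y)}\right|\le\gamma+o(1)\qquad\text{for all }\beta\text{ and }y.
\end{equation}
We claim that, for $x$ in the trunk,
\begin{itemize}
\item[(A)] the $(m+1)$-marginals of $P^*_x$ and $\varphi_x$ differ by $o(1)$;
\item[(B)] if $t(x)>6N$, then $P^*_x\big(\bigcup_{|j-N|\le W/2}E_j(x)\big)=1-o(1)$.
\end{itemize}

\step{Step 5. Proof of (A) and (B).}

Write $E_j=E_j(x)$. The probability $P_x^*$ is a mixture of $P_x$, with weight $1$, and of the $P_x(\cdot|E_j)$, with weights $\psi(j)\alpha(\sigma^jx)P_x(E_j)$.

Suppose first that $t(x)\le6N$. The run defining $P_x$ uses only $G$, so $P_x$ is a marginal of $\varphi_x$. The components with $j<N/4$ have total weight at most $Ne^{-\gamma N/4}(2b/\varepsilon)^\ell=o(1)$. Each other $P_x(\cdot|E_j)$ is the normalized result of a run of $G$ with at least $N/4$ steps, ending at $x$. So (A) follows from Lemma~\ref{l:filter}(ii).

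Suppose now that $t(x)>6N$, and fix $0\le j\le2N$. We compare three runs from $\sigma^{3N}x$ to $x$, all started from $P_{\sigma^{3N}x}$. Let $M$, $M^{\rm def}$ and $M^{(j)}$ be their unnormalized results.
\begin{itemize}
\item The run $M$ uses $\widehat G$, so that $P_x$ is proportional to $M$.
\item The run $M^{\rm def}$ uses $G^0$.
\item The run $M^{(j)}$ uses, at $\sigma^ix$, the kernel $S_{\sigma^jx}(f(\sigma^ix),j-i-N)$ when $\sigma^ix\in U$ and $|j-i-N|\le W$. It uses $G^0$ otherwise.
\end{itemize}
The last two runs use only kernels of order $m$. The measures $M$ and $M^{\rm def}$ agree on the words with no marker at a position $\le5N$. The measures $M$ and $M^{(j)}$ agree on the words of $E_j$ with no other marker at a position $\le5N$.

\emph{Other markers are negligible.} Under each of the three measures, the weight of a word is a function of its last $m$ letters times a product of $t(x)$ elements of $J$. Changing one of the first $t(x)$ letters destroys at most one marker and creates at most one. It therefore alters at most $m+1+2(2W+1)$ factors. So there is $\vartheta<1$, depending on $W$ but not on $\ell$, such that each value of this letter has probability at most $\vartheta$ given all the other letters.

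Markers do not overlap. Hence the probability of a marker at a position $\le5N$, and the conditional probability given $E_j$ of a second one, are both at most
\[
(5N+1)\,b^s\,\vartheta^\ell=o(1).
\]
Writing $|M^{\rm def}|$ for the total mass, we obtain
\begin{equation}\label{e:pure}
P_x(E_j)=(1+o(1))\frac{M^{(j)}(E_j)}{|M^{\rm def}|},\qquad
\big\|P_x(\cdot|E_j)-M^{(j)}(\cdot|E_j)\big\|_{\rm TV}=o(1).
\end{equation}

\emph{The weights of the mixture.} The runs $M^{(j)}$ and $M^{\rm def}$ coincide until they reach $\sigma^jx$, and $E_j$ concerns the last $\ell$ letters written by then. Afterwards they use the same kernels, except during $n\le2W+1$ consecutive steps, which start from trunk points in $U$. Cut the runs at $\sigma^{j+\ell}x$, at $\sigma^jx$ and at both ends of these $n$ steps. Lemma~\ref{l:filter}(i) gives
\[
\frac{M^{(j)}(E_j)}{|M^{\rm def}|}\asymp\frac1{\alpha(\sigma^jx)}\cdot\frac{Z^{(j)}}{Z^{\rm def}},
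\]
where $Z^{(j)}$ and $Z^{\rm def}$ are the masses of the two versions of these $n$ steps, started from the uniform law.

In Case 2 we have $n=0$, because $t\le7N$. In Case 1, the visible letters written during the $n$ steps form a prefix $v$ of a point of $C$, and $Z^{\rm def}\asymp\lambda^n$ by Step 2. The kernels in $Z^{(j)}$ are those of $G$ up to factors $1+O(W^{-2})$. As $G$ is a lift, $Z^{(j)}\asymp q(v|x')$, where $x'$ is the past at the beginning of these steps. By \eqref{e:rate}, $Z^{(j)}=\lambda^ne^{o(W)}$. In both cases,
\[
\alpha(\sigma^jx)\,P_x(E_j)=e^{o(W)}\qquad(0\le j\le2N).
\]
The component $P_x$ and the components with $|j-N|>W/2$ thus have a total weight which, divided by the weight of the component $j=N$, is at most
\[
e^{o(W)}\Big(e^{-\gamma N/2}+\frac{2e^{-\gamma W/2}}{1-e^{-\gamma}}\Big)=o(1).
\]
This proves (B).

Finally, let $|j-N|\le W/2$. In its last $\lfloor W/2\rfloor$ steps, the run $M^{(j)}$ uses the kernels of $G$ up to factors $1+O(W^{-2})$, and $E_j$ concerns earlier letters only. By Lemma~\ref{l:filter}(ii) and \eqref{e:pure}, the $(m+1)$-marginals of $P_x(\cdot|E_j)$ and $\varphi_x$ differ by $o(1)$. This proves (A).

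\step{Step 6. A small perturbation of $\widehat G$ realizes this law.}

For $x$ in the trunk, define a probability on $\cB^{m+t(x)}$ by
\[
\mu^*_x(y)=P^*_x(y)\,\frac{\varphi_x[y_0\cdots y_m]}{P^*_x[y_0\cdots y_m]}.
\]
It has the same $(m+1)$-marginal as $\varphi_x$. By (A) and the lower bound in Lemma~\ref{l:filter}, $\mu^*_x=(1+o(1))P^*_x$ pointwise. When $t(x)=0$, put $\mu^*_x=P_x=P^*_x$. In both situations,
\begin{equation}\label{e:small}
\int|\widehat G(x,y)-G(x,y)|\,d\mu^*_x(y)=o(1).
\end{equation}
Indeed the integrand vanishes if $x\notin U$, and otherwise (B) and \eqref{e:informed} apply.

We now define $\widetilde G$. If no $ax$ is in the trunk, let $\widetilde G(x,y)=\widehat G(x,y)$. Otherwise, let $a$ be the letter given by (T1), and set
\[
\widetilde G(a,\beta|x,y)=q(a|x)\,\frac{\mu^*_{ax}(\beta y)}{\mu^*_x(y)}\qquad(\beta\in\cB).
\]
The other entries of $\widetilde G(x,y)$ are those of $\widehat G(x,y)$, all shifted by the same amount so that the total is $1$.

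The quotient $P_{ax}(\beta y)/P_x(y)$ equals $\widehat G(a,\beta|x,y)$ times a function of $x$. With \eqref{e:slow}, this gives
\[
\widetilde G(a,\beta|x,y)=\kappa(x)\,r(x,\beta y)\,\widehat G(a,\beta|x,y),\qquad|\log r|\le\gamma+o(1),
\]
where $r$ depends on at most $2N+\ell$ letters of $y$. Sum over $\beta$ and integrate against $\mu_x^*$. The left side gives $q(a|x)$. On the right, $\sum_\beta\int\widehat G(a,\beta|x,y)\,d\mu_x^*=q(a|x)+o(1)$, by \eqref{e:small} and because $G$ is a lift of order $m$. Hence $|\log\kappa(x)|\le\gamma+o(1)$. For suitable $W$ and $\ell$,
\[
\|\widetilde G-\widehat G\|\le e^{3\gamma}-1\le4\gamma .
\]
All the ingredients of $\widetilde G$ are continuous in $x$, so $\widetilde G$ is a rule. Moreover $\widetilde G(x,y)$ depends only on the first $m+t(x)$ letters of $y$.

Define $\mu_x$ and $G'$ by \eqref{e:corr} and \eqref{e:rec}. We show by induction on $t(x)$ that $\mu_x=\mu^*_x$ on the trunk and that $|G'(x,y)-\widehat G(x,y)|\le9\gamma$ everywhere.

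Suppose that $\mu_x=\mu_x^*$, as is the case when $t(x)=0$, and that $ax$ is in the trunk. For $\eta\in\cB^m$,
\[
\int_{[\eta]}\widetilde G(a,\beta|x,y)\,d\mu_x(y)=q(a|x)\,\varphi_{ax}[\beta\eta]=\mu_x[\eta]\,G(a,\beta|x,\eta).
\]
So the correction in \eqref{e:corr} vanishes on the entries $(a,\beta)$, and $\mu_{ax}=\mu^*_{ax}$.

Next, $\int|\widehat G-G|\,d\mu_x=o(1)$ for every $x$. This is clear outside $U$, and on the trunk it is \eqref{e:small}. If $x\in U$ is not in the trunk, take $h<|F|$ such that $x'=\sigma^hx$ is in the trunk; then $t(x')>6N$. By \eqref{e:rec} and the induction hypothesis, $\mu_x(\sigma^{-h}E)\le\varepsilon^{-h}\mu_{x'}(E)$ for every set $E$. So (B) at $x'$ shows that $\bigcup_{|j-N|\le W}E_j(x)$ has $\mu_x$-probability $1-o(1)$, and \eqref{e:informed} applies.

By \eqref{e:corr} and \eqref{e:cond}, $|G'(x,y)-\widehat G(x,y)|\le4\gamma+4\gamma+o(1)$. The $o(1)$ is uniform in $x$, so this is at most $9\gamma$ for suitable $W$ and $\ell$. By the choice of $\gamma$, the entries of $G'$ stay in a compact subset of $J$. The induction is complete, and $G'$ is a lift by Lemma~\ref{l:corr}.
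\end{proof}

\subsection{From sequences to the interval}\label{ss:glue}

Let $d=kb$, and identify $(a,\beta)\in\cZ$ with the digit $ab+\beta\in\{0,\dots,d-1\}$. A pair $(x,y)$ becomes a sequence $\zeta\in\cZ^\N$, to which we attach the number $e(\zeta)=\sum_i\zeta_id^{-i-1}$.

\begin{Def}{\bf (Profile)}
A \emph{profile} is a continuous map $g$ from $[0,1]$ to the probabilities on $\cZ$ with entries in $J$, such that $g(0)$ and $g(1)$ are uniform. We also write $g$ for the function $g\circ e$ on $\cZ^\N$.
\end{Def}

The first lemma below is where the countability of the discontinuities is used.

\begin{Lem}\label{l:flat}
Let $G$ be a lift and $g$ a profile with $\|G-g\|<\Delta$. For every $\delta>0$, there are a lift $G'$ with $\|G'-g\|<\Delta$ and an integer $r$ such that $G'$ varies by at most $\delta$ on each cylinder $[w]$, $w\in\cZ^r$.
\end{Lem}

\begin{proof}
For $\omega\in\cR$, let $\osc_\omega G$ be the upper limit of $\sup_y|G(x,y)-G(x',y)|$ as $x,x'\in\Omega$ tend to $\omega$. It is upper semicontinuous in $\omega$ and vanishes on $\Omega$. Hence $D=\{\omega:\osc_\omega G\ge\delta/2\}$ is compact and countable.

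List the points of $D$ as $\omega^1,\omega^2,\dots$ and put $G^{[0]}=G$. Apply Proposition~\ref{p:key} to $G^{[i-1]}$ and $\omega^i$, with a tolerance $\delta_i\le2^{-i-3}\delta$. This gives a lift $G^{[i]}$ and a set $U_i$. By the convex hull property and the uniform continuity of $g$, the inequality $\|G^{[i]}-g\|<\Delta$ persists if $\delta_i$ is small enough and $R_0$ large enough.

At step $i$, the oscillation becomes at most $2\delta_i$ on $U_i$, and it increases nowhere by more than $2\delta_i$. By compactness, $U_1,\dots,U_n$ cover $D$ for some $n$. The lift $G'=G^{[n]}$ then has oscillation at most $3\delta/4$ at every point. Since $\cR$ is compact and $G'$ has finite order, a suitable $r$ exists.
\end{proof}

The second lemma deals with the numbers that have two expansions in base $d$.

\begin{Lem}\label{l:glue}
Let $G$ be a lift and $g$ a profile with $\|G-g\|<\Delta$. There are a lift $G'$ and a profile $g'$ such that $\|G'-g'\|<\Delta/2$ and $\|g'-g\|\le2\Delta$.
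\end{Lem}

\begin{proof}
Let $\delta=\Delta/4$. By Lemma~\ref{l:flat}, we may assume that $G$ has order at most $r$ and that $G$ and $g$ vary by at most $\delta$ on each $[w]$, $w\in\cZ^r$. Choose values $G_w$ and $g_w$ taken by $G$ and $g$ on $[w]$.

For $\zeta\in\cZ^\N$, let $L(\zeta)$ be the length of its longest prefix of the form $0^j$ or $(d-1)^j$. Let $\overline L(\zeta)=-\log_d\min(e(\zeta),1-e(\zeta))$. Then $L\le\overline L\le L+1$. Take a large integer $n>r$. Let $\chi:[0,\infty]\to[0,1]$ vanish on $[0,n]$, be $1$ on $[2n,\infty]$ and be affine in between. For $w\in\cZ^r$, set
\begin{align*}
g'(w\zeta)&=\big(1-\chi(\overline L(\zeta))\big)\,G_w+\chi(\overline L(\zeta))\,g(w\zeta),\\
\widetilde G(w\zeta)&=\big(1-\chi(L(\zeta))\big)\,G(w\zeta)+\chi(L(\zeta))\,g_w .
\end{align*}
On each interval $e([w])$, the first formula defines a continuous function that agrees with $g$ at both endpoints. So $g'$ is a profile. Also $\widetilde G$ is a rule, and
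\[
\|g'-g\|\le\Delta+\delta,\qquad\|\widetilde G-g'\|\le\delta+1/n .
\]

Regard $G$ as a lift of order $m=r+1$. For $x\in\Omega$, let $t(x)$ be the largest $t$ such that $x_r=x_{r+1}=\dots=x_{r+t}$. This is a clock, and $\widetilde G(x,y)$ depends only on the first $m+t(x)$ letters of $y$. Define $\mu_x$ and $G'$ by \eqref{e:corr} and \eqref{e:rec}.

If $\widetilde G(x,y)\ne G(x,y)$, then $t(x)\ge n$ and $y_r=\dots=y_{n-1}\in\{0,b-1\}$. This leaves $2b^r$ possibilities for $y_0\cdots y_{n-1}$. As long as the entries of $G'$ are in $J$, \eqref{e:rec} shows that each has $\mu_x$-probability at most $(2/(b\varepsilon))^n\le2^{-n}$. By \eqref{e:cond},
\[
|G'(x,y)-\widetilde G(x,y)|\le(2b/\varepsilon)^m\,2b^r\,2^{-n}.
\]
For large $n$, induction on $t(x)$ shows that this bound holds everywhere and that the entries of $G'$ stay in a compact subset of $J$. Then $G'$ is a lift by Lemma~\ref{l:corr}, and $\|G'-g'\|<2\delta$.
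\end{proof}

\subsection{Stationary chains as smooth sources}

\begin{Th}\label{th:main}
Let $(X_n)$ be a stationary chain on $\cA$ that has a transition function with at most countably many discontinuities. The following are equivalent.

(i) The chain is produced by a smooth source.

(ii) The chain satisfies {\rm(C1)} and {\rm(C2)}.

\noindent In that case, the source can be taken with $b$ branches per letter, for any integer $b\ge4/\varepsilon$. If the chain is ergodic, the source can also be taken ergodic for Lebesgue measure.
\end{Th}

\begin{proof}
Proposition~\ref{p:nec} shows that (i) implies (ii). Assume (ii). Start from the lift $G_0$ of \eqref{e:G0} and the constant uniform profile $g_0$. Lemma~\ref{l:glue} yields lifts $G_i$ and profiles $g_i$ with
\[
\|G_i-g_i\|<2^{-i},\qquad\|g_{i+1}-g_i\|\le2^{1-i}.
\]
Both sequences converge uniformly to a function $g$ that is continuous on $[0,1]$, uniform at $0$ and $1$, and has entries in $[\varepsilon/2b,2/b]$.

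Let $\varphi^i_x$ be attached to $G_i$ by Lemma~\ref{l:filter}, and let $\nu_i(dx,dy)=\pi(dx)\varphi^i_x(dy)$. Since $q$ is a transition function of $\pi$ and $G_i$ is a lift, $\nu_i[zw]=\int_{[w]}G_i(z|\cdot)\,d\nu_i$ for every $z\in\cZ$ and every word $w$ on $\cZ$. Let $\nu$ be a weak limit point of $(\nu_i)$. It projects onto $\pi$, and
\begin{equation}\label{e:g}
\nu(zE)=\int_Eg(z|e(\zeta))\,d\nu(\zeta)
\end{equation}
for all cylinders $E$, hence for all Borel sets. In particular, $\nu$ is shift invariant, has full support and has no atom.

The probabilities that project onto $\pi$ and satisfy \eqref{e:g} form a compact convex set, and we may take $\nu$ extreme in it. If $\pi$ is ergodic, then so is $\nu$. Indeed, conditioning $\nu$ on an invariant set preserves \eqref{e:g}, and the new projection is invariant and absolutely continuous with respect to $\pi$, hence equal to $\pi$.

We pass to the circle as in \cite[Lemma 2]{Qu}. The function $\Theta(s)=\nu(e\le s)$ is a homeomorphism of $[0,1]$, and $\xi=\Theta(e(\zeta))$ is uniform when $\zeta$ has law $\nu$. Define a homeomorphism $H:[0,1]\to[0,d]$ by
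\[
H^{-1}(z+\Theta(s))=\Theta\Big(\frac{z+s}d\Big)\qquad(0\le z<d,\ 0\le s\le1).
\]
By \eqref{e:g}, for $0\le s\le1$,
\[
H^{-1}(z+s)-H^{-1}(z)=\int_0^sg\big(z\,|\,\Theta^{-1}(s')\big)\,ds'.
\]
The integrand is continuous and positive, and it equals $1/d$ at $s'=0$ and $s'=1$. So $H$ is a $C^1$ diffeomorphism with $H'(0)=H'(1)=d$.

The map $T=H\bmod1$ satisfies $T\xi=\Theta(e(\sigma\zeta))$ almost surely. Hence it preserves Lebesgue measure, and it is ergodic if $\nu$ is. Put $I_a=[\Theta(a/k),\Theta((a+1)/k))$. For $\nu$-almost every $\zeta=(x,y)$, we have $\rho(T^n\xi)=x_n$ for all $n$. The itinerary therefore has law $\pi$.
\end{proof}

By Lemma~\ref{l:auto}, the theorem contains the following statement.

\begin{Cor}
Every stationary chain on $\cA$ with a continuous positive transition function is produced by a smooth source.
\end{Cor}

\begin{Cor}\label{cor:vlmc}{\bf (VLMC as smooth sources)}
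A stationary VLMC is produced by a smooth source if and only if both following conditions hold:

(a) $\pi$ has no atom, and the numbers $q_c(a)$, $c$ a finite context, are bounded away from $0$;

(b) {\rm(C2)} holds for the words $u$ such that $u^\infty$ is a context.

\noindent In particular, suppose that $\inf_{c,a}q_c(a)>0$ and that no infinite context is periodic. Then every stationary version of the VLMC is produced by a smooth source.
\end{Cor}

\begin{proof}
If $\pi$ has no atom, the infinite contexts form a null set, so (a) implies (C1). Conversely, (C1) excludes atoms and gives $q_c(a)=\pi[ac]/\pi[c]\ge\varepsilon$ for finite $c$. Since $q$ is continuous outside the infinite contexts, Lemma~\ref{l:auto} reduces (C2) to (b). In the last situation, (C1) is immediate and (b) is void.
\end{proof}

\section{Examples}\label{s:ex}

Here $\cA=\{0,1\}$. Following Lorentz \cite{Lo}, a bounded sequence $(s_n)$ \emph{almost converges} to $s$ when $\frac1n(s_j+\dots+s_{j+n-1})$ tends to $s$ uniformly in $j$.

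\subsection{The infinite comb}

The contexts are $0^\infty$ and the words $0^n1$, $n\ge0$. Write $q_n=q_{0^n1}(0)$.

\begin{Prop}\label{p:comb}
A stationary comb without atoms is produced by a smooth source if and only if $(q_n)$ is bounded away from $0$ and $1$ and $(\log q_n)$ almost converges.
\end{Prop}

\begin{proof}
If $w$ begins with $0^j1$, then $\pi[0^nw]/\pi[w]=q_j\cdots q_{j+n-1}$. For the other words $w$, this ratio is an average of such products. Apply Corollary~\ref{cor:vlmc}.
\end{proof}

For instance, let $q_n$ be $1/3$ for even $n$ and $2/3$ for odd $n$. Every transition function of this chain is discontinuous at $0^\infty$, and yet the chain is produced by a smooth source. If the choice between $1/3$ and $2/3$ is made according to the parity of $\lfloor\log_2(n+1)\rfloor$, no smooth source produces the chain. In both cases, the map of \cite{CCPP} has only the slopes $3$ and $3/2$.

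\subsection{The bamboo blossom}

The contexts are $(01)^\infty$ and the words $(01)^n1$ and $(01)^n00$, $n\ge0$.

\begin{Prop}
A stationary bamboo blossom without atoms is produced by a smooth source if and only if the $q_c(a)$, $c$ finite, are bounded away from $0$ and the two sequences
\[
\big(\log q_{(01)^n1}(1)\big)_{n\ge0}\qquad\text{and}\qquad\big(\log q_{(01)^n00}(1)\big)_{n\ge0}
\]
almost converge to the same value.
\end{Prop}

\begin{proof}
If $w$ begins with $(01)^jv$, where $v\in\{1,00\}$, then
\[
\frac{\pi[(01)^nw]}{\pi[w]}=q_1(0)^n\prod_{i=j}^{j+n-1}q_{(01)^iv}(1).
\]
The other words give averages of these quantities. Apply Corollary~\ref{cor:vlmc}.
\end{proof}

\section{Remarks on optimality and open problems}

\subsection{Regularity of the map}

The class $C^1$ cannot be replaced in Theorem~\ref{th:main} by a H\"older class, a Dini class, or any class given by a modulus of continuity of $T'$.

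\begin{Prop}
Let $\varpi_0$ be a positive nondecreasing function on $(0,1]$ that tends to $0$ at $0$. There is a stationary comb with continuous positive transition function that is produced by no smooth source whose derivative has modulus of continuity $O(\varpi_0)$.
\end{Prop}

\begin{proof}
Choose positive numbers $\delta_n\to0$ with $\sum\delta_n=\infty$ and $\delta_n/\varpi_0(1/n)\to\infty$. Let $q_n=e^{-\delta_n}/2$ and $q_{0^\infty}(0)=1/2$. The transition function is continuous, so a stationary version exists. Suppose that a source as in the statement produces it. The functions $\log h'_z=-\log T'\circ h_z$ then have modulus $O(\varpi_0)$. Apply \eqref{e:dist} with $v=0^n$, first to $w=1$ and then to $w=0^j1$, and let $j\to\infty$. This gives $\sum_{i<n}\delta_i=O\big(\sum_{i<n}\varpi_0(\theta^i)\big)$. Since $\theta^i\le1/i$ for large $i$, this contradicts the choice of $(\delta_n)$.
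\end{proof}

\subsection{Number of branches}\label{ss:branches}

Additional branches cannot be avoided. Suppose that a VLMC is produced by a smooth source with one inverse branch $h_a$ per letter. The points whose itinerary begins with a finite context $c$ form an interval. On this interval $h_a'=q_c(a)$, because $\pi[acw]=q_c(a)\pi[cw]$ for all $w$. These intervals cover all but countably many points. The continuous function $h_a'$ thus takes countably many values, so it is constant. As $T$ is $C^1$, all the slopes are equal, and the letters are independent and uniform.

\subsection{Uncountably many discontinuities}

Theorem~\ref{th:main} is false without the countability assumption. Let $\Sigma\subset\{0,1\}^\N$ be the Fibonacci subshift. It has no periodic point, it avoids $11$, and the frequency of $0$ in its long factors tends to $(\sqrt5-1)/2>1/2$. Let $v$ range over the factors of $\Sigma$ that are empty or end with $0$. Set $q(0|x)=1/3$ on the cylinders $[v110]$, $q(0|x)=2/3$ on the cylinders $[v111]$, and $q(0|x)=1/2$ elsewhere.

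Once $111$ has been written, earlier letters no longer matter. This word is written with probability at least $1/27$ in any three steps, so a stationary version exists by regeneration. It satisfies (C1). It satisfies (C2) by Lemma~\ref{l:auto}, since $q$ is locally constant outside $\Sigma$. However, if $v$ has $n_0$ zeros and $n_1$ ones, then
\[
\frac{\pi[v111]}{\pi[111]}=2^{\,n_0-n_1}\,\frac{\pi[v110]}{\pi[110]},
\]
which is incompatible with \eqref{e:dist}.

\subsection{Questions}

We do not have a description of all the stationary chains produced by smooth sources. We also do not know whether two branches per letter always suffice in Theorem~\ref{th:main}, nor which VLMC are produced by sources of class $C^2$ or $C^\infty$. Finally, chains that violate (C1), such as the intermittent combs of \cite{CCPP}, require maps outside our class. It would be interesting to know when finitely many singular points are enough for them.

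\end{document}
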